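# Dynamic Pricing with Doubly Logarithmic Supply: Near-Optimal Welfare for XOS Buyers in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller has $k$ copies of each of $m$ products and posts item prices to $n$ buyers who arrive in random order. She has no prior, collects no bids, and sees only what is bought. We ask how large $k$ must be for her to compete with the offline optimum.

For XOS valuations whose nonzero weights lie in $[1,H]$, we give a pricing strategy whose expected welfare is at least a fraction
$$1-O\Big(\frac1{\sqrt k}+\frac{\log\log H}{k}\Big)$$
of the optimum, for every $m$ and $n$. Each product is priced from its own sales alone. Both loss terms are necessary, already for one product and IID buyers. If a few buyers may be asked for a value, the range assumption can be dropped. This gives a universally truthful mechanism for XOS buyers with loss $O(1/\sqrt k+\log\log(4m)/k)$.

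For revenue we treat one product with IID values from a regular distribution on $[1,H]$. When $n\ge 2k^2\lceil\log H\rceil^3$, the best fraction of the optimal auction's revenue that posted prices can guarantee without a prior is $\max\{0,1-(\log^*H)/k\}\pm O(k^{-1/6})$.

The main technical step is a deterministic inequality between the prices of a product and its revenue, which holds for every sequence of sales.

## 1 Introduction

Picture a festival with thousands of events, each held in a room with $k$ seats. Visitors come to the box office one at a time, look at the current prices, and buy the tickets they like best. The events compete for the same visitors, so changing one price shifts the demand for the others. The organizer has no forecast, and some events may be worth far more than others. Every experiment with a low price uses up seats. Can she find good prices before the seats are gone?

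Babaioff, Dughmi, Kleinberg and Slivkins [6] studied this question for one product and IID values in $[0,1]$. Their strategy is *detail-free*: it does not know the value distribution. For regular distributions, its revenue is within $O((k\log n)^{2/3})$ of that of the optimal offline auction. This bound is vacuous for small $k$, a case they handle under a monotone hazard rate assumption. Being additive, it is also informative only when the right price is not far below the known upper bound on values. They ask whether IID values can be relaxed to random order.

We study the question behind these issues: *how much supply does it take to make up for having no prior?* For welfare, we answer it up to a constant factor in random-order XOS markets with any number of products. For revenue, we answer it asymptotically for one product with regular demand.

**Our model.** There are $m$ products with $k$ copies each, and $n$ agents. Agent $i$ can use one copy of each product. His valuation is *XOS*:
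$$v_i(S)=\max_{a\in\mathcal A_i}\sum_{j\in S}a_j,$$
where $\mathcal A_i$ is a finite set of nonnegative weight vectors. This class includes all unit-demand and all monotone submodular valuations. The valuations have *range* $H\ge4$ if all weights can be taken in $\{0\}\cup[1,H]$.

The valuations are fixed by an adversary, and each agent arrives at an independent uniform time in $[0,1]$. This is the usual random-order model, since a seller who knows $n$ can generate the time stamps herself. It includes IID valuations, by conditioning on their realizations.

A *pricing strategy* shows each arriving agent one price per product, with price $\infty$ for a sold-out product. The agent buys a utility-maximizing bundle, and the strategy observes only that bundle. The *welfare* $\mathrm{Wel}$ is the total value of the bundles bought. The benchmark $\mathrm{OPT}$ is the largest welfare of any feasible allocation.

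We also allow *outliers*, as in [9]. These are finitely many extra agents with arbitrary valuations and arbitrary distinct arrival times, all fixed in advance. Their purchases count toward $\mathrm{Wel}$, and $\mathrm{OPT}$ is computed without them.

**High-level discussion.** The standard approach treats prices as dual variables and moves them in small multiplicative steps. Steps of size $1+\varepsilon$ take about $\varepsilon^{-1}\log H$ sales to cross the range, so this approach needs logarithmic supply. Binary search takes only $\log\log H$ steps, but it needs a fixed target. Here the demand for a product moves whenever another price does. When $m\gg k$, one cannot expect all the prices to settle.

Our strategy does not try to estimate demand. Given a starting scale $\mu>0$, it ensures that the price path $p_t$ and the revenue $\mathrm{Rev}$ of each product satisfy
$$k\int_0^1\min(p_t,w)\,dt\ \le\ \mathrm{Rev}+O\big(\sqrt k+\log\log(4w/\mu)\big)\,w\qquad\text{for all }w\ge\mu, \tag{1}$$
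whatever the buyers do. The left side is the utility that these prices would take away from $k$ agents of value $w$ arriving at random times. So (1) says that nearly all of that utility comes back as revenue. Because (1) holds for every sales sequence, the interaction between products never has to be analyzed.

The truncation at $w$ is essential. A wildly excessive price costs such an agent no more than the price $w$ does. The strategy can therefore afford to square its price multiplier when sales run ahead of schedule.

**Contributions.** Our main result is the following.

**Theorem 1.1.** *There is a pricing strategy that depends only on $k$ and prices each product from its own sales, with the following guarantee. For all $m,n,H$ and all XOS valuations of range $H$ arriving in random order,*
$$\mathbb E[\mathrm{Wel}]\ \ge\ \Big(1-O\Big(\frac1{\sqrt k}+\frac{\log\log H}{k}\Big)\Big)\mathrm{OPT}.$$
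*The same bound holds in the presence of any number of outliers.*

The loss $1/\sqrt k$ is the optimal rate for selecting $k$ numbers in random order when every number is revealed on arrival [17]. Theorem 1.1 attains this rate in a combinatorial market, from purchases alone, whenever $H\le2^{2^{\sqrt k}}$. To our knowledge, earlier near-optimal posted-price guarantees for XOS buyers need either the distributions or a supply logarithmic in $m$ (see Section 2).

The bound is tight in both parameters.

**Theorem 1.2.** *There is a constant $c>0$ such that the following holds for all $k\ge1$, $n\ge4k$ and $H\ge4$. For every pricing strategy for one product, possibly randomized, there is a distribution on $\{0\}\cup[1,H]$ for which IID values give*
$$\mathbb E[\mathrm{Wel}]\ \le\ \Big(1-c\min\Big\{1,\ \frac1{\sqrt k}+\frac{\log\log H}{k}\Big\}\Big)\mathbb E[\mathrm{OPT}].$$

Thus, for small $\varepsilon$, the supply needed to guarantee a $1-\varepsilon$ fraction of the welfare in this model is $\Theta(\varepsilon^{-2}+\varepsilon^{-1}\log\log H)$.

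The range assumption disappears if a few agents may be asked for a value.

**Theorem 1.3.** *For arbitrary XOS valuations and no outliers, there is a universally truthful mechanism that makes one value or demand query per agent and has expected welfare at least*
$$\Big(1-O\Big(\frac1{\sqrt k}+\frac{\log\log(4m)}{k}\Big)\Big)\mathrm{OPT}.$$
*It can be run online when agents arrive in random order.*

Finally, we return to the objective of [6]. Let $\log^*H$ be the number of times the logarithm must be applied to $H$ to reach a number at most $1$.

**Theorem 1.4.** *Consider one product and $n\ge2k^2\lceil\log H\rceil^3$ agents with IID values from an unknown regular distribution on $[1,H]$, where $H\ge4$. The best fraction of the optimal offline auction's expected revenue that a pricing strategy can guarantee is*
$$\max\Big\{0,\ 1-\frac{\log^*H}{k}\Big\}\pm O(k^{-1/6}).$$
*For each fixed $k$, this fraction tends to $0$ as $H\to\infty$.*

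So under regularity, the lack of a prior costs $\log^*H$ items, up to $o(k)$. No fixed supply gives a constant-factor approximation for all regular distributions.

## 2 Related Work

**Dynamic pricing.** Regret bounds for posted prices with unknown demand are given by Kleinberg and Leighton [18] for unlimited supply, and by Besbes and Zeevi [8] and Babaioff et al. [6] for limited supply. Bandits with knapsacks [7] extends the latter work to several resources. Roth et al. [21] maximize welfare from purchase feedback, with bounds polynomial in the number of goods.

For a single item, Babaioff, Blumrosen, Dughmi and Singer [5] obtain a constant revenue approximation under a monotone hazard rate, and a super-constant lower bound for unrestricted distributions. Theorem 1.4 concerns the regular distributions, which lie in between. Its upper bound iterates the descending-price searches of [5, 6].

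**Online mechanisms.** When requests are revealed and arrive in random order, near-optimal allocation is well understood [2, 16, 17]. Agrawal and Devanur [1] and Gupta and Molinaro [15] give price-based algorithms that need supply about $\varepsilon^{-2}\log m$ and an estimate of the optimum.

Ghuge, Singla and Wang [14] let each price grow exponentially in the gap between actual and planned consumption. Their algorithm tolerates outliers, and its supply requirement is logarithmic in $m$ and in the error of the estimate. Faw, Singla and Wang [12] give a random-order algorithm that uses only pricing queries, again given an estimate of the optimum. These works handle general valuations, for which logarithmic supply is necessary [2]. We also set prices from a consumption gap, and we use the XOS structure to go below logarithmic supply.

Feldman, Gravin and Lucier [13] asked how the efficiency of posted prices depends on the number of copies. For XOS buyers with *known* independent distributions, Chawla, Dang, Huang and Wang [10] obtain $1-O(\sqrt{(\log k)/k})$ with dynamic item prices, for any $m$. Their result allows adversarial order. Theorems 1.1 and 1.2 answer the question for XOS buyers in random order without a prior.

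**Other work.** Splitting welfare into revenue and utility through XOS weights is standard [11, 13], as is sampling bidders to find a rough scale [11]. Assadi and Singla [3] and Assadi, Kesselheim and Singla [4] search for all item prices in parallel, and obtain $\mathrm{poly}(\log\log m)$ approximations with one copy per item. We borrow their insight that a misleading response is paid for by either revenue or utility. Rubinstein and Singla [22] also use one price learner per item.

Without the truncation at $w$, inequality (1) would be a statement about linear losses. For those, parameter-free online learning pays about $w\sqrt{k\log(w/\mu)}$ for not knowing the scale [20]. Inequality (1) replaces this by $w(\sqrt k+\log\log(w/\mu))$.

## 3 Preliminaries

Logarithms are base $2$, and $x_+=\max(x,0)$. Agents break ties by any fixed rule. Let $\tau_i$ be the arrival time of agent $i$. Let $p_{j,t}$ be the price of product $j$ at time $t$, which is determined by the history strictly before $t$. Let $\mathrm{Rev}_j$ be the total revenue from product $j$.

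Fix an optimal allocation $(S_i^*)$. For $j\in S_i^*$, let $w_{ij}$ be the weight of $j$ in a vector attaining $v_i(S_i^*)$. For $j\notin S_i^*$, let $w_{ij}=0$. Put $W_j=\sum_iw_{ij}$. Then $\mathrm{OPT}=\sum_jW_j$, and for each $j$ at most $k$ of the weights $w_{ij}$ are positive.

**Claim 3.1.** *In every run,*
$$\mathrm{Wel}\ \ge\ \sum_j\Big(W_j+\mathrm{Rev}_j-\sum_i\min(p_{j,\tau_i},w_{ij})\Big).$$

*Proof.* Welfare is revenue plus utility, and outliers have nonnegative utility. Agent $i$ could buy the products with $p_{j,\tau_i}<w_{ij}$. So his utility is at least $\sum_j(w_{ij}-p_{j,\tau_i})_+=\sum_j\big(w_{ij}-\min(p_{j,\tau_i},w_{ij})\big)$. ∎

**Claim 3.2.** *Let $g_t\ge0$ be a function of $t$ and the sales strictly before $t$. Let $g_t^{-i}$ be its value in the run with agent $i$ removed. Then*
$$\mathbb E[g_{\tau_i}]=\mathbb E\int_0^1g_t^{-i}\,dt=\mathbb E\int_0^1g_t\,\frac{\mathbf 1\{\tau_i\ge t\}}{1-t}\,dt .$$

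*Proof.* On the event $\{\tau_i\ge t\}$, which has probability $1-t$, we have $g_t=g_t^{-i}$. The process $g^{-i}$ is independent of $\tau_i$. Both equalities follow. ∎

## 4 The main technical result: the proof of Theorem 1.1

We define the strategy for one product and prove a general form of (1). We then pass from time averages to the prices that the agents actually see.

Theorems 1.1 and 1.3 are trivial for $k<4$, so we assume $k\ge4$ and write $s=\sqrt k\ge2$. We do not optimize constants.

### 4.1 Our pricing strategy

The strategy keeps two numbers per product. The *backlog* $Q$ measures how far recent sales are ahead of the steady pace of $k$ per unit time. The *scale* $M$ sets the general price level and never decreases. The price is $M\phi(Q)$, where
$$\phi(q)=\begin{cases}q/s,&0\le q\le s,\\[2pt] 2^{\,2^{q-s}-1},&q\ge s.\end{cases}$$
The function $\phi$ is continuous and increasing. Its linear part makes fine adjustments, and its doubly exponential part searches for the scale.

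> **Mechanism 1: Backlog pricing for one product.** Parameter: $\mu>0$.
>
> 1. Start with $Q=0$ and $M=\mu$.
> 2. While copies remain, post the price $p=M\phi(Q)$. Afterwards post $\infty$.
> 3. Between sales, decrease $Q$ at rate $k$ until it reaches $0$.
> 4. At a sale at price $p$: if $Q>s-1$, add $p/(2s)$ to $M$. In either case, then add $1$ to $Q$.

Call a sale *hot* if $Q>s-1$ just before it, and *cold* otherwise. At a hot sale,
$$\phi(Q)\ge\tfrac12\qquad\text{and}\qquad\phi(Q+1)\le8\,\phi(Q)^2. \tag{2}$$
Indeed, $\phi(Q+1)=2\phi(Q)^2$ if $Q\ge s$, and $\phi(Q+1)\le2$ otherwise.

### 4.2 Analysis of the pricing strategy

A *sales record* is any set of at most $k$ sale times in $[0,1]$. It determines the price path $p_t$ and the revenue $\mathrm{Rev}$. This subsection involves no randomness.

**Lemma 4.1.** *Let $U\ge\mu$ and $L=\log\log(4U/\mu)$. Consider a sales record in which at most $D$ sales have price above $U$. Then for every $w\ge\mu$,*
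$$k\int_0^1\min(p_t,w)\,dt\ \le\ \mathrm{Rev}+(53s+8L+3D)\,w .$$

Fix the record and $w$. When we discuss a sale, $Q$, $M$ and $p=M\phi(Q)$ denote the values just before it. Let $Q^*$ be the largest backlog ever reached.

**Claim 4.2.** $Q^*\le s+L+1+D$.

*Proof.* At a sale with $p\le U$ we have $\phi(Q)\le U/\mu$, so $Q\le s+L$. The backlog just after such a sale is at most $s+L+1$. The other sales add at most $D$ in total. ∎

**Charging time to sales.** Define the *excess* of a sale as
$$e=\min\big(M\phi(Q+1),\,w\big)-p .$$

**Claim 4.3.** $\displaystyle k\int_0^1\min(p_t,w)\,dt\le\mathrm{Rev}+2Q^*w+\sum_{\text{sales}}e$.

*Proof.* Let $\tilde p_t=M_t\phi(Q_t)$, where the backlog keeps draining after a sell-out. Use the potential
$$\Psi(Q,M)=\int_0^Q\min(M\phi(q),w)\,dq .$$
It starts at $0$ and is never negative. Between sales it decreases at rate $k\min(\tilde p_t,w)$. This is also true when $Q=0$, because $\phi(0)=0$.

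Suppose a sale changes the scale from $M$ to $M'\ge M$. Raising the backlog first and the scale second, we see that $\Psi$ increases by at most
$$(p+e)+\big[\Psi(Q^*,M')-\Psi(Q^*,M)\big].$$
The bracketed terms telescope to at most $Q^*w$. Hence
$$k\int_0^1\min(\tilde p_t,w)\,dt\le\mathrm{Rev}+Q^*w+\sum_{\text{sales}} e .$$

At most $kt+Q^*$ sales occur by time $t$. So the period after a sell-out has length at most $Q^*/k$. Replacing $\tilde p_t$ by $p_t$ therefore adds at most $Q^*w$ to the left side. ∎

**Analyzing the total excess.** The next claim is the core of the proof.

**Claim 4.4.** $\displaystyle\sum_{\text{sales}}e\le(50s+6L+D)\,w$.

*Proof.* We first show that hot sales at high prices offset the cold sales. Let $M_{\rm end}$ be the final scale. Let $\Delta$ be the total increase of the scale caused by hot sales with $p\ge2w$.

A hot sale with $p<2w$ has $M<4w$ by (2), so it leaves the scale below $5w$. The scale starts at $\mu\le w$. Considering the last such sale, if there is one, gives $M_{\rm end}\le5w+\Delta$.

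Each cold sale has $e\le M/s$. The cold sales therefore contribute at most $kM_{\rm end}/s\le5sw+s\Delta$. Each hot sale with $p\ge2w$ has $e\le w-p\le-p/2$, so these sales contribute at most $-s\Delta$. Hot sales with $w\le p<2w$ have $e\le0$. The three groups together contribute at most $5sw$.

It remains to consider hot sales with $p<w$. Track the ratio $u=w/M$, which never increases. For such a sale write $f=\phi(Q)$. By (2),
$$u>f\ge\tfrac12,\qquad \frac ew\le\min\Big(1,\frac{8f^2}{u}\Big),$$
and the sale changes $u$ to $u'=u/(1+f/(2s))$. There are four cases.

(a) *$f\le2s$.* Since $\sqrt{1+x}\ge1+x/3$ on $[0,1]$,
$$\frac ew\le\frac{3f}{\sqrt u}\le18s\Big(\frac1{\sqrt{u'}}-\frac1{\sqrt u}\Big).$$
Also $u'\ge u/2>1/4$. By telescoping, these sales contribute at most $36sw$.

In the other three cases $f>2s\ge4$, so $u>4$ and the sale at least halves $u$.

(b) *$2s<f\le u^{1/4}$.* Here $e/w\le8/\sqrt u$ and $u>256$. The resulting geometric series is at most $2\le s$, so these sales contribute at most $sw$.

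(c) *$f>\max(2s,u^{1/4})$ and $u\le(2s)^8$.* There are at most $8\log(2s)\le8s$ such sales, and each has $e\le w$.

(d) *$f>\max(2s,u^{1/4})$ and $u>(2s)^8$.* Here $u'<2su/f<u^{7/8}$, so the sale multiplies $\log u$ by at most $7/8$. If $p\le U$, then $u^{1/4}<f\le U/\mu$, and so
$$16<\log u<4\log(U/\mu).$$
Since $1/\log(8/7)<6$, at most $6L$ sales of this type have $p\le U$. At most $D$ have $p>U$. Each has $e\le w$.

The total is at most $(5s+36s+s+8s+6L+D)\,w$. ∎

By Claims 4.2–4.4, the coefficient of $w$ is at most $52s+2+8L+3D$. Since $s\ge2$, this proves Lemma 4.1.

### 4.3 From time averages to random arrivals

Fix a product and drop its index. Let $\mathrm{Rev}(T)$ be its revenue from sales strictly before time $T$.

Lemma 4.1 controls time averages. The arrival times, however, are correlated with the prices, because each agent affects the prices after him. Moreover, a single agent may carry most of the weight, so concentration alone is not enough. The next lemma handles both difficulties.

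**Lemma 4.5.** *Give weights $w_i>0$ to at most $k$ of the randomly arriving agents, and let $W=\sum_iw_i$. Let $R\ge7s$. Suppose that*
$$k\int_0^T\min(p_t,w)\,dt\le\mathrm{Rev}(T)+R(w+\mu)\quad\text{for all }T\in[0,1],\ w\in[0,\max_iw_i], \tag{3}$$
*in every run, including runs with one agent removed. Then*
$$\mathbb E\sum_i\min(p_{\tau_i},w_i)\ \le\ \mathbb E[\mathrm{Rev}]+\frac{4R}{k}W+2R\mu .$$

*Proof.* Let $a(y)=|\{i:w_i>y\}|$, so that $\int_0^\infty a(y)\,dy=W$. Let $y_0$ be the least $y\ge0$ with $a(y)<s$. Call agent $i$ *heavy* if $w_i>y_0$. There are fewer than $s$ heavy agents, and
$$\sum_i\min(p_{\tau_i},w_i)\le\sum_i\min(p_{\tau_i},w_i,y_0)+\sum_{i\text{ heavy}}\min(p_{\tau_i},w_i). \tag{4}$$

*The first sum.* Let $N_t(y)$ count the agents with $w_i>y$ and $\tau_i\ge t$. It is binomial with parameters $a(y)$ and $1-t$. Put $b(y)=\min(k,2a(y))$. By Claim 3.2, the first sum in (4) has expectation
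$$\mathbb E\int_0^{y_0}\!\!\int_0^1\mathbf 1\{p_t>y\}\frac{N_t(y)}{1-t}\,dt\,dy\ \le\ \mathbb E[X]+\int_0^{y_0}\eta(y)\,dy,$$
where
$$X=\int_0^\infty b(y)\int_0^1\mathbf 1\{p_t>y\}\,dt\,dy,\qquad\eta(y)=\int_0^1\mathbb E\Big(\frac{N_t(y)}{1-t}-b(y)\Big)_+dt .$$

We claim that $\eta(y)\le4a(y)/s$ for $y<y_0$. Write $a=a(y)\ge s$ and $N=N_t(y)$.

- If $2a\ge k$, note that $N/(1-t)$ has mean $a\le b(y)$ and variance at most $a/(1-t)$. So $\eta(y)\le2\sqrt a\le4a/s$.
- If $2a<k$, let $\nu=a(1-t)$. From $z_+\le2^z$ and $\mathbb E[2^N]\le e^\nu$ we get $\mathbb E(N-2\nu)_+\le\min(\nu,e^{-\nu/3})$. So
$$\eta(y)\le\int_0^\infty\min(\nu,e^{-\nu/3})\,\frac{d\nu}{\nu}\le4\le4a/s .$$

It follows that $\int_0^{y_0}\eta(y)\,dy\le4W/s$.

The function $b$ is nonincreasing, integer-valued and at most $k$. So $b(y)=\sum_{r=1}^k\mathbf 1\{y<z_r\}$ for some $z_r\in[0,\max_iw_i]$ with $\sum_rz_r\le2W$. Then $X=\sum_r\int_0^1\min(p_t,z_r)\,dt$, which is at most $2W$. Applying (3) to each $z_r$ as well, we obtain
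$$X\le\min(2W,\mathrm{Rev})+2RW/k+R\mu . \tag{5}$$

*The second sum.* For a heavy agent $i$,
$$\min(p_{\tau_i},w_i)\le w_i\,\mathbf 1\{\mathrm{Rev}>3W\}+\min(p_{\tau_i},w_i)\,\mathbf 1\{\mathrm{Rev}(\tau_i)\le3W\}.$$
In the run without $i$, the times $t$ with $\mathrm{Rev}(t)\le3W$ form a closed interval $[0,T]$. By the first equality in Claim 3.2 and by (3) in that run, the last term has expectation at most $(3W+R(w_i+\mu))/k$. So the second sum in (4) has expectation at most
$$W\Pr[\mathrm{Rev}>3W]+3W/s+RW/k+R\mu . \tag{6}$$

Finally, in every run,
$$\min(2W,\mathrm{Rev})+W\,\mathbf 1\{\mathrm{Rev}>3W\}\le\mathrm{Rev}.$$
Adding (5), (6) and the bound on $\eta$ gives $\mathbb E[\mathrm{Rev}]+(7/s+3R/k)W+2R\mu$. The lemma follows because $7/s\le R/k$. ∎

*Proof of Theorem 1.1.* Run Mechanism 1 on each product with $\mu=1/k$. We verify (3) with
$$R=53\sqrt k+8\log\log(4k^2H).$$
Delete the sales at times $T$ and later, which leaves the prices on $[0,T]$ unchanged. If a remaining sale has price above $kH$, then (3) is immediate, since $w\le H$. Otherwise apply Lemma 4.1 with $U=kH$, $D=0$, and $\max(w,\mu)$ in place of $w$. This argument covers every sales record, so it covers runs with outliers.

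Claim 3.1 and Lemma 4.5 now give
$$\mathbb E[\mathrm{Wel}]\ \ge\ \sum_{j:\,W_j>0}\Big(\Big(1-\frac{4R}k\Big)W_j-2R\mu\Big). \tag{7}$$
Each positive $W_j$ is at least $1$, so $2R\mu\le2RW_j/k$. Hence $\mathbb E[\mathrm{Wel}]\ge(1-6R/k)\,\mathrm{OPT}$, and $R=O(\sqrt k+\log\log H)$. ∎

**Remark.** Suppose the XOS weights are unrestricted, but $1\le\mathrm{OPT}\le H$. The same proof with $\mu=1/(mk)$ gives loss $O(1/\sqrt k+\log\log(mH)/k)$, still using posted prices only.

## 5 Dropping the range assumption (Theorem 1.3)

In the offline setting the mechanism draws the arrival times itself. Call an agent *early* if he arrives by time $1/s$, and *late* otherwise.

Each early agent reports his value $V_i$ for the bundle of all products. He receives nothing and pays nothing. Let $V$ be the largest report, with $V=0$ if there is none.

- If $V>0$, run Mechanism 1 with $\mu=V/(mk)$ on the late agents, rescaling the remaining time to $[0,1]$.
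- If $V=0$, give the bundle of all products for free to the first $k$ late agents who report a positive value for it.

Fix the arrival times. An early agent's outcome does not depend on his report. A late agent gets a best option from a menu that does not depend on his report. So the mechanism is universally truthful.

Now condition on the set of early agents. The late agents then have independent uniform arrival times. Let $\mathrm{OPT}'$ be their optimal welfare, and let $D$ be the number of them with $V_i>V$. Put $R=53s+8\log\log(4mk)+3D$. We claim that the conditional expected welfare is at least
$$\mathrm{OPT}'-\frac{6R}{k}\,\mathrm{OPT}. \tag{8}$$

Suppose $V>0$. No agent pays more than $V_i$, so each product has at most $D$ sales at prices above $V$. This remains true when an agent is removed. Lemma 4.1 with $U=V$ therefore gives (3), and (7) applies to the late agents. Its additive terms sum to at most $2RV/k\le2R\,\mathrm{OPT}/k$, which proves (8).

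Suppose $V=0$. If $D\le k$, the welfare equals $\mathrm{OPT}'$. If $D>k$, the expression (8) is nonpositive.

It remains to average over the early set. Each agent is early independently with probability $1/s$, so $\mathbb E[\mathrm{OPT}']\ge(1-1/s)\mathrm{OPT}$. List the agents by decreasing $V_i$. Then $D$ is at most the number of agents before the first early one, so $\mathbb E[D]\le s$. Taking expectations in (8) proves Theorem 1.3. ∎

## 6 Lower Bounds

We prove Theorem 1.2. Here and in Section 7 there is one product, and an agent buys exactly when his value is at least the price. With IID values the arrival times carry no information about the values. We treat them as part of the strategy's randomness and number the rounds $1,\dots,n$.

Write $\rho=k/n\le1/4$. The *loss* of a strategy is $1-\mathbb E[\mathrm{Wel}]/\mathbb E[\mathrm{OPT}]$.

**Claim 6.1.** *Let $N=\lfloor\log H\rfloor$. Every strategy has loss at least*
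$$\frac18\min\Big\{1,\frac{\ln(N/2)}{4k}\Big\}-\frac1{2\sqrt k}$$
*on some distribution on $\{0\}\cup[1,H]$.*

*Proof.* For $h\in\{2,4,\dots,2^N\}$, let $F_h$ put mass $\rho$ on $h$, mass $\rho$ on $h/2$, and the rest on $0$. Call a price *good* for $h$ if it lies in $(h/2,h]$.

Let $v_t$ be the value in round $t$, and let $x_t$ indicate a sale. Then
$$\mathrm{Wel}\le\tfrac34hk+\sum_t\big(v_t-\tfrac34h\big)x_t .$$
Given the past, a summand has expectation $\rho h/4$ if the price is good, and at most $0$ otherwise. Hence
$$\mathbb E[\mathrm{Wel}]\le kh-\frac{\rho h}{4}\,\mathbb E[\text{number of rounds whose price is not good}]. \tag{9}$$

Consider a reference market in which each agent accepts every finite price with probability $2\rho$, and otherwise has value $0$. Any response to any price is at most $(1-2\rho)^{-1}\le e^{4\rho}$ times as likely under $F_h$ as in this market. A price is good for at most one $h$. Therefore
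$$\frac1N\sum_h\Pr_{F_h}[p_t\text{ is good for }h]\le\frac{e^{4\rho(t-1)}}N .$$
The right side is at most $1/2$ while $t-1\le\ln(N/2)/(4\rho)$. So for some $h$, the expected number of rounds in (9) is at least $\frac12\min\{n,\ln(N/2)/(4\rho)\}$.

The number of agents with value $h$ has mean $k$ and variance at most $k$. Thus $h(k-\sqrt k/2)\le\mathbb E[\mathrm{OPT}]\le hk$, and the claim follows. ∎

The other term is the familiar one from multiple-choice secretary problems [17]. We include a proof for IID values.

**Claim 6.2.** *There is a distribution on $\{0,1,2\}$ on which every strategy has loss $\Omega(1/\sqrt k)$.*

*Proof.* Let the value be $2$ with probability $k/n$, be $1$ with probability $\sqrt k/n$, and be $0$ otherwise. Suppose the first $\lfloor n/2\rfloor$ agents include $Y$ ones, of which $Y'$ are served. For large $k$, define three events.

- $G$: we have $\sqrt k/4\le Y\le\sqrt k$, and the number of twos in the first half is within $2\sqrt k$ of $k/2$.
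- $E_1$: the second half has at least $k/2+2\sqrt k$ twos.
- $E_2$: the second half has at most $k/2-3\sqrt k$ nonzero values.

By Chebyshev's inequality for $G$ and the Berry–Esseen theorem for $E_1$ and $E_2$, each event has probability $\Omega(1)$, uniformly in $n\ge4k$.

On $G\cap E_1$ there are at least $k$ twos, so $\mathrm{OPT}-\mathrm{Wel}\ge Y'$. On $G\cap E_2$ there are at most $k$ nonzero values, so $\mathrm{OPT}-\mathrm{Wel}\ge Y-Y'$. The events $E_1$ and $E_2$ are disjoint and independent of the first half. Hence $\mathbb E[\mathrm{OPT}-\mathrm{Wel}]=\Omega(\sqrt k)$, while $\mathrm{OPT}\le2k$.

For bounded $k$, use the same argument with different events. Let $G$ say that $Y=1$ and the first half has no twos. Let $E_1$ say that the second half has at least $k$ twos, and $E_2$ that it has only zeros. Each has probability at least $e^{-O(k)}$. ∎

The worst-case loss is at least every convex combination of these two bounds. Giving Claim 6.1 a sufficiently small constant weight proves Theorem 1.2.

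## 7 Revenue from very few items: proof of Theorem 1.4

Write a value as $P(u)$, where $u$ is uniform on $[0,1]$ and $P$ is continuous and nonincreasing. The distribution is *regular* if the revenue curve $qP(q)$ is concave. This allows an atom at the highest value.

The sales rate $S(p)=\Pr[P(u)\ge p]$ is at least $q$ when $p\le P(q)$, and at most $q$ when $p>P(q)$. Concavity and nonnegativity give
$$q'P(q')\ge(1-q')\,qP(q)\qquad\text{for }q\le q'. \tag{10}$$

Let $\rho=k/n$ and $p^*=P(\rho)$. For regular distributions, the optimal auction [19] has expected revenue at most $n\max_{q\le\rho}qP(q)$; see [6, Appendix A]. By (10), this is at most $kp^*/(1-\rho)$.

### 7.1 One sale takes one logarithm off the range

Let $\delta=k^{-1/6}$. We may assume that $\delta$ is below a small constant, in particular $\delta\le1/40$, and that $k>\log^*H$. Otherwise the claimed guarantee is trivial.

The strategy keeps an interval $[b2^{-\ell},b]$ that is meant to contain $p^*$.

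> **Mechanism 2: Repeated sweeps.**
>
> 1. Start with $b=H$ and $\ell=\lceil\log H\rceil$.
> 2. While $\ell>1/\delta$, make a *sweep*. Offer each of $b,b/2,\dots,b2^{-\ell}$ in turn to $g=\lceil1/(\rho\ell^2)\rceil$ agents, stopping at the first sale. Let $p$ be the last price offered. Replace $(b,\ell)$ by $(4\ell^3p,\lceil\log(4\ell^3)\rceil)$.
> 3. Descend from $b$ by factors of $1+\delta$, offering each price to $g'=\lceil\delta^{-3}/\rho\rceil$ agents. Stop at the first price that makes at least $(1-\delta)\rho g'$ sales or is at most $b2^{-\ell}$. Post that price to all remaining agents.

**One sweep.** Suppose $p^*\in[b2^{-\ell},b]$. Let $q=\rho\ell^3$. The assumption on $n$ gives $q\le1/2$ and $g\le2/(\rho\ell^2)$.

A sale at a price above $p^*$ has probability at most $\ell g\rho\le2/\ell$. If there is no such sale, then $p\le p^*$. If $p<P(q)/2$, then $g$ agents rejected the sweep's price in $(P(q)/2,P(q)]$. This has probability at most $e^{-qg}\le e^{-\ell}$. So by (10), with probability at least $1-3/\ell$,
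$$p\le p^*\le2\ell^3P(q)\le4\ell^3p .$$
In that case the new interval contains $p^*$.

**All sweeps.** A sweep replaces $\ell>40$ by at most $3\log\ell+3\le\ell/2$. Summing geometric series, the sweeps fail with total probability $O(\delta)$ and use $O(\delta n/k)$ agents.

If $\ell\le20x$ with $x\ge2$, then the next value of $\ell$ is at most $20\log x$. Start from $x=\log H$. The $j$-th sweep then takes place only if the $j$-fold logarithm of $H$ exceeds $2$. So the sweeps use at most $\log^*H$ items.

**The last step.** Step 3 tests $O(\delta^{-2})$ prices, using $O(\delta^{-5}/\rho)=O(\delta n)$ agents. We analyze it with unlimited stock, since the actual run is the same until it sells out.

By Chernoff bounds, with probability $1-O(\delta^{-2}e^{-\Omega(1/\delta)})$, every tested price with $S(p)\ge\rho$ meets the sales target and none with $S(p)<(1-2\delta)\rho$ does. If the interval also contains $p^*$, then the final price $\hat p$ satisfies
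$$\hat p\ge p^*/(1+\delta),\qquad S(\hat p)\ge(1-2\delta)\rho .$$

With probability $1-O(\delta)$, at least $(1-O(\delta))k$ of the remaining agents would accept $\hat p$. Every sale in Step 3 has price at least $\hat p$. So the expected revenue is at least $(k-\log^*H-O(\delta k))\,p^*$. Since $\rho\le1/k$, this proves the positive half of Theorem 1.4.

### 7.2 No strategy is faster

**Lemma 7.1.** *Under the assumptions of Theorem 1.4, let $B\ge8k$ be an integer. For every strategy there is a regular distribution on $[1,H]$ on which its fraction of the optimal revenue is at most*
$$\Big(1-\frac{\log^*H-\log^*(B^4)-2}{k}\Big)_++O(1/B).$$

*Proof.* Let $T(d)=2^{d^3}$. For $d\ge4$ we have $T(d)^4\le2^{d^4}$. So the $j$-th iterate of $T$ satisfies $\log^*T^j(B)\le j+\log^*(B^4)$.

If $H<T^2(B)$, the stated bound is at least $1$ and there is nothing to prove. Otherwise let $r\ge2$ be the largest integer with $T^r(B)\le H$. Then
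$$r-1\ge\log^*H-\log^*(B^4)-2. \tag{11}$$

*The distributions.* Put $d_0=n$ and $d_j=T^{r-j}(B)$ for $1\le j\le r$. Then $d_j\le d_{j-1}/2$ for all $j\ge1$. Draw $X_j$ independently and uniformly from $\{1,\dots,d_j^2\}$, and set
$$h_0=1,\qquad h_j=h_{j-1}\,d_j^{X_j}.$$
Since $4d^{d^2+1}\le T(d)$ for $d\ge2$,
$$4h_1d_1\le H,\qquad4h_jd_j\le h_{j-1}d_{j-1}\quad(j\ge2). \tag{12}$$
In particular, $h_r\le h_jd_j\le H$ for every $j\ge1$.

Let the revenue curve be piecewise linear through the origin and the points $(d_j/n,\,h_jd_j/n)$ for $0\le j\le r$. Thus $P(d_j/n)=h_j$, and $P=h_r$ on $[0,B/n]$. Between $d_j/n$ and $d_{j-1}/n$, the curve is a line with intercept
$$\beta_j=\frac{h_j-h_{j-1}}{n/d_j-n/d_{j-1}}\in\Big[\frac{h_jd_j}{2n},\ \frac{2h_jd_j}{n}\Big].$$
By (12), $0\le\beta_r\le\dots\le\beta_1$. Nonnegative intercepts make $P$ nonincreasing. Intercepts that increase from left to right make the curve concave. So every outcome of $(X_j)$ defines a regular distribution on $[1,H]$.

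*The $j$-th sale is unlikely to exceed $h_j$.* Fix the strategy's randomness, and write the values as $v_t=P(u_t)$. Let $E_j$ be the event that the $j$-th sale has price above $h_j$, while for each $i<j$ the $i$-th sale has price at most $h_i$.

Define a shadow run as follows. Until the strategy has made $j-1$ sales, it faces the values $\min(v_t,h_{j-1})$. After that, every offer is rejected. The truncated value depends only on $u_t$ and $X_1,\dots,X_{j-1}$. So the shadow price $\tilde p_t$ depends only on $X_1,\dots,X_{j-1}$ and $u_1,\dots,u_{t-1}$.

On $E_j$, the real and shadow runs post the same prices up to and including the round $t$ of the $j$-th sale. In that round,
$$h_j<\tilde p_t\le h_r\le h_jd_j\qquad\text{and}\qquad u_t\le d_j/n .$$
Given $X_1,\dots,X_{j-1}$, the $d_j^2$ possible intervals $(h_j,h_jd_j]$ are disjoint. So for a fixed $t$, the first condition has probability at most $d_j^{-2}$. The second is independent of the first and has probability $d_j/n$. Summing over $t$ gives $\Pr[E_j]\le1/d_j$. Hence $\sum_j\Pr[E_j]\le2/B$.

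*Revenue.* If no $E_j$ occurs, each of the first $r-1$ sales has price at most $h_{r-1}\le h_r/B$. No sale has price above $h_r$. Therefore
$$\mathbb E\Big[\frac{\mathrm{Rev}}{kh_r}\Big]\le\Big(1-\frac{r-1}k\Big)_++\frac3B .$$
Averaging over the strategy's randomness, this also holds conditionally on some outcome of $(X_j)$.

For every outcome, the number of agents with value $h_r$ is binomial with mean $B\ge8k$. By Chebyshev's inequality, posting $h_r$ earns at least $(1-4/B)kh_r$ in expectation. Together with (11), this proves the lemma. ∎

Taking $B=8k$ gives the upper bound in Theorem 1.4, with error $O((1+\log^*k)/k)$. For fixed $k$, letting $H\to\infty$ and then $B\to\infty$ gives the theorem's last statement.

## 8 Conclusions and open questions

In random-order XOS markets of range $H$, a supply of $\Theta(\varepsilon^{-2}+\varepsilon^{-1}\log\log H)$ is what posted prices need to come within $\varepsilon$ of the optimal welfare without a prior. The number of products plays no role, and the products need not share any information.

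Our multi-product guarantee is for welfare only. It would be interesting to identify multi-product markets in which optimal revenue can be approached with a supply independent of $m$. For one product, the error $O(k^{-1/6})$ in Theorem 1.4 comes from a simple final search and is unlikely to be tight.

Theorem 1.2 applies to purchase feedback, so it does not show that the term $\log\log(4m)/k$ in Theorem 1.3 is necessary. The best constant in front of $1/\sqrt k$ in Theorem 1.1 is also undetermined. Finding it would show whether bids give any first-order advantage once the supply is large.
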